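# An Approximation Scheme for Vertex-Biconnectivity Augmentation of Euclidean Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex-biconnectivity augmentation problem (V2AUG) asks for a cheapest set of links that makes a given connected network biconnected. We give a deterministic polynomial-time approximation scheme for the case in which the network is a minimum spanning tree of points in the plane and any two points may be linked at their Euclidean distance. More generally, the network may be any connected spanning subgraph of a Delaunay triangulation in which removing a vertex leaves a bounded number of components. All links must be available, but their costs may differ from the distances by a constant factor. For edge-biconnectivity the bound on the number of components is not needed. We also show that V2AUG on Euclidean minimum spanning trees is NP-hard in the plane and APX-hard in three dimensions.

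**Keywords:** biconnectivity augmentation; approximation scheme; minimum spanning tree; Delaunay triangulation; block-cut tree

## 1 The Euclidean Vertex-Biconnectivity Augmentation Problem

A network built as cheaply as possible is a minimum spanning tree, and the failure of any of its inner nodes disconnects it. Protecting such a network afterwards leads to the following problem.

**Definition 1. [V2AUG]** *We are given a connected graph $G_0=(V,E_0)$ with $n\ge 3$ vertices and a set of additional edges, called* links, *with positive costs $c$. The task is to find a cheapest set of links whose addition makes $G_0$ vertex-biconnected. Its cost is denoted by* OPT. *The problem with edge-biconnectivity as the goal is called* E2AUG.

Ljubić [17] developed an exact branch-and-cut-and-price algorithm for V2AUG. It solved all her random instances quickly, but left gaps on large geometric instances in which $G_0$ is a minimum spanning tree. We study how well such geometric instances can be approximated.

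V2AUG is NP-hard [10] and has a 2-approximation [13]. To our knowledge, no better ratio has been published for Euclidean minimum spanning trees. Ratios below 2 are known for unit costs [3] and for E2AUG [7, 21], but the general problems are APX-hard [14].

More is known when crossings are excluded. Provan and Burk [19] give a polynomial algorithm when $G_0$ together with all links is planar. Akitaya et al. [2] compute a cheapest crossing-free augmentation of a plane straight-line tree. Neuwohner et al. [18] give approximation schemes for connectivity problems in planar graphs. In our setting the graph of links is complete, and optimal links may cross the tree.

Czumaj and Lingas [8], building on Arora [4], give an approximation scheme for constructing a Euclidean biconnected network from scratch. That method charges crossings of a random dissection to the optimum. Here the tree is free and can be much longer than OPT, so its crossings cannot be charged in this way.

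**Our Contribution.** We prove the following two theorems.

**Theorem 1.** *Fix $\varepsilon>0$, $\alpha\ge1$ and an integer $\Delta\ge2$. Consider instances in which*

1. *$V\subset\mathbb R^2$, and $G_0$ is a connected spanning subgraph of a Delaunay triangulation of $V$;*
2. *every pair $uv\notin E_0$ is a link, and $|uv|\le c(uv)\le\alpha|uv|$;*
3. *$G_0-v$ has at most $\Delta$ components for every $v\in V$.*

*There is a deterministic polynomial-time $(1+\varepsilon)$-approximation for V2AUG on these instances. The same holds for E2AUG without condition 3.*

Every Euclidean minimum spanning tree satisfies conditions 1 and 3 with $\Delta=6$. The costs need not satisfy the triangle inequality. Irrational costs are first rounded up to rationals with a small relative error.

**Theorem 2.** *Let $G_0$ be a Euclidean minimum spanning tree of $V$, and let all other pairs be links with Euclidean costs. Then V2AUG is NP-hard for $V\subset\mathbb Z^2$ and APX-hard for $V\subset\mathbb Z^3$.*

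The algorithm decomposes the block-cut tree separately at each cost scale. Links above the scale affect the cheaper part of the solution only through independent yes/no decisions. Geometry then divides these decisions into groups, each of which needs a bounded number of links. The errors must be summable over all scales, and Lemmas 3 and 4 provide this.

We use shifting as in Baker [5] and recursive separators as in Lipton and Tarjan [16]. The idea of buying cheap parts of a tree augmentation instance and paying twice for links between subproblems appears in Adjiashvili [1].

Unless stated otherwise, constants in $O(\cdot)$ depend only on $\Delta$.

**The Block-Cut Tree.** Let $T$ be the block-cut tree of $G_0$, rooted at a block. We speak of *points* of $V$ and *nodes* of $T$. A cut-vertex is mapped to its own node, and any other point to its block. A link $\ell$ thus has a path $P(\ell)$ in $T$, whose highest node is its *apex*. We write $T_v$ for the subtree rooted at $v$. Every node is its own ancestor and descendant.

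A *requirement* is a pair $\rho=(v,W)$, where $v$ is a cut node and $W$ is a nonempty union of subtrees rooted at children of $v$. It is *located* at $v$. A link *covers* $\rho$ if it has one end in $W$ and the other outside $W\cup\{v\}$. A link set is feasible if and only if it covers the set $\mathcal R$ of all requirements. These are the constraints of the undirected cut formulation in [17].

Let $\kappa(\rho)$ be the least cost of a link covering $\rho$. Put $q=2^\Delta$ and $r=3q+2$. Fewer than $q$ requirements are located at any node.

**Covering Along a Path.** We need a slight generalization of requirements.

**Definition 2.** *A* target *$x$ has a* support, *which is a vertical path whose lowest node is a cut node, called its* location. *It also has a set $W(x)$, which is a nonempty union of subtrees rooted at children of the location. Certain links are said to* cover *$x$, subject to two rules.*

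- *A link covering $x$ has an end in $W(x)$, and its path contains the support.*
- *A link with an end in $W(x)$ and apex strictly above the support covers $x$.*

*In a* target family, *each node lies in at most $q$ supports.*

The requirements form a target family with one-node supports. For a target family $\mathcal X$, a node $a$ and an ancestor $u$ of $a$, put
$$\mathcal X(a)=\{x\in\mathcal X: a\in W(x)\},\qquad \mathcal X(a,u)=\mathcal X(a)\setminus\mathcal X(u).$$

**Lemma 1.** *Let $u$ be an ancestor of $a$, and let $F$ be a set of links whose paths contain $u$. At most $r$ links of $F$ suffice to cover all targets of $\mathcal X(a)$ that $F$ covers.*

*Proof.* On the path from the root to $a$, let $u_1$ and $u_2$ be the highest and lowest nodes reached by links of $F$. Choose one link reaching each. Every target in question has its support between $u_1$ and $u_2$. If the support avoids $u_1,u,u_2$, one of the two links covers it by the second rule. At most $3q$ targets remain, and we choose one link for each. □

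**Lemma 2.** *Fix a set of links that covers $\mathcal X$, with weights in $[0,\omega]$. Let $p(a)$ be the least weight of a cover of $\mathcal X(a)$ by these links. Then $\mathcal X(a,u)$ has a cover of weight at most $p(a)-p(u)+2r\omega$. A least-weight cover of any subfamily of $\mathcal X(a)$ can be computed in polynomial time.*

*Proof.* Divide an optimal cover of $\mathcal X(a)$ into three parts: the links whose paths contain $u$, the set $F_1$ of links with paths outside $T_u$, and the set $F_2$ of links with paths in $T_u-u$. No link of $F_2$ covers a target of $\mathcal X(u)$, so Lemma 1 gives $p(u)\le w(F_1)+r\omega$, where $w$ denotes weight. No link of $F_1$ covers a target of $\mathcal X(a,u)$, so this family has a cover of weight at most $w(F_2)+r\omega$. The bound follows from $w(F_1)+w(F_2)\le p(a)$.

By Lemma 1, a minimal cover has at most $r$ links through each node of the path from the root to $a$. Dynamic programming along this path, with these links as the state, finds an optimal cover. □

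## 2 Decomposing the Block-Cut Tree at One Cost Scale

Fix an optimal solution $F^{\rm opt}$ and a threshold $H>0$. A link is *small* if its cost is at most $H$. A requirement is *cheap* if $\kappa(\rho)\le H$, and *expensive* otherwise.

### 2.1 The Skeleton

Let $h(u)$ be the maximum, over descendants $a$ of $u$, of the least cost of covering $\mathcal R(a,u)$. This function does not decrease towards the root. The *skeleton*
$$S=\{u:h(u)>H\}$$
is therefore empty or a subtree containing the root. Every expensive requirement is located in $S$.

A node $v\in S$ is a *junction* if it is the root, if it does not have exactly one child in $S$, or if it has an expensive requirement $(v,W)$ with $W\cap S=\emptyset$. The other nodes of $S$ are *ordinary*. A maximal path of ordinary nodes is a *chain*. Junctions and their children in $S$ are *key nodes*, and $N(H)$ is their number. There are at most $N(H)$ chains.

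**Lemma 3.** *If $H$ ranges over a geometric sequence with ratio 2, then $\sum_H H\,N(H)=O(\mathrm{OPT})$.*

*Proof.* Let $\lambda$ be the number of leaves of $S$, and $\mu$ the number of junctions of the third kind. Then $N(H)=O(\lambda+\mu)$. The sets $W$ witnessing different junctions of the third kind are disjoint. Each contains an end of a link of $F^{\rm opt}$ that costs more than $H$.

Let $v$ be a leaf of $S$, and let $a$ be a leaf of $T$ attaining $h(v)$. Let $w$ be the highest ancestor of $a$ with $h(w)\le H/2$. Since $\mathcal R(a,v)=\mathcal R(a,w)\cup\mathcal R(w,v)$, covering $\mathcal R(w,v)$ costs more than $H/2$.

A link covering a member of $\mathcal R(w,v)$ either contains $v$ in its path or has its apex strictly between $w$ and $v$. In the second case $H/2<h(\text{apex})\le H$. By Lemma 1, only $r$ links of the first kind are needed. So either some link of $F^{\rm opt}$ with an end in $T_v$ costs at least $H/(4r)$, or its links of the second kind cost at least $H/4$ in total.

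The subtrees $T_v$ of different leaves of $S$ are disjoint. Hence
$$H(\lambda+\mu)\le 4H\,\bigl|\{\ell\in F^{\rm opt}:c(\ell)\ge H/(4r)\}\bigr|+4\sum_{\substack{\ell\in F^{\rm opt}\\ H/2<h(\text{apex of }\ell)\le H}}c(\ell).$$
Summed over $H$, each link contributes $O(c(\ell))$. □

### 2.2 Intervals and Cells

For an ordinary node $v$, let $v^-$ be its child in $S$. A requirement $(v,W)$ is *spinal* if $v^-\in W$. All expensive requirements at $v$ are spinal. A link whose path contains both neighbors of $v$ in $S$ covers exactly the spinal requirements at $v$. For a set $I$ of ordinary nodes, let $\Sigma(I)$ be the set of cheap spinal requirements located in $I$.

For each chain $Q$, let $p$ be the function of Lemma 2 for the family $\Sigma(Q)$ and the small links, weighted by cost. For $v\in Q$ put $y(v)=p(v^-)-p(v)$. If $y(v)>0$, let $\rho_v=(v,W_v)$ be a member of $\Sigma(\{v\})$ with the largest value of $\kappa$. Then
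$$y(v)\le\sum_{\rho\in\Sigma(\{v\})}\kappa(\rho)\le q\,\kappa(\rho_v).\tag{1}$$
The *window* of $v$ is the subpath $\{u\in Q:|p(u)-p(v)|\le2H\}$.

Choose $\varphi\in(0,1]$ uniformly at random. Call $v$ a *split node* if $(p(v),p(v^-)]$ contains $(t+\varphi)H$ for some integer $t\ge1$. This has probability at most $y(v)/H$.

Cutting each chain just below its split nodes divides it into *intervals*. An interval is *inner* if its lowest node is a split node and it is not the first interval of its chain. The others are *outer*, and each chain has at most two of them. Two nodes of $T$ lie in the same *cell* if no set $W_v$ of a split node contains exactly one of them.

**Lemma 4.**

1. *Every interval lies in the window of each of its nodes. For a window $I$, the set $\Sigma(I)$ can be covered by small links of total cost $O(H)$.*
2. *Every inner interval lies in one cell, and no cell contains two of them.*
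3. *For a small link $\ell$, the expected number of split nodes $v$ such that $\ell$ covers $\rho_v$ is $O(c(\ell)/H)$.*

*Proof.* If $u$ lies above $v$ in an interval, then $(p(u),p(v)]$ contains no value $(t+\varphi)H$ with $t\ge1$. So its length is at most $2H$. By Lemma 2, a window can be covered at cost $(4+2r+q)H$, where the last term pays for its lowest node.

No set $W_v$ of a split node separates two nodes of an interval. Let $I$ be inner, with lowest node $v$, and let $u$ be the split node just above $I$. Then $S\cap(W_u\setminus W_v)=I$. This proves the second statement.

If $P(\ell)$ contains a chain and both of its neighbors in $S$, then $\ell$ covers all its spinal requirements. Its function $p$ is then at most $H$, and it has no split node. So only the chains containing an end of the path $P(\ell)\cap S$ matter, and there are at most two.

In such a chain $Q$, the values $y(v)$ at the interior nodes of $P(\ell)\cap Q$ sum to at most $c(\ell)$. If $v$ is an end of this subpath and $\ell$ covers $\rho_v$, then $y(v)\le q\,c(\ell)$ by (1). The third statement follows. □

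Let $Z_1$ be a link set covering all cheap requirements at junctions, and $\Sigma(I)$ for all outer intervals $I$. By Lemma 4 we can choose it with $c(Z_1)=O(H\,N(H))$.

We regard an inner interval $I$ with highest node $u$ and lowest node $v$ as a target with support $I$ and $W(I)=T_{v^-}$. It is covered by the links that join $T_{v^-}$ to a node outside $T_u$. Such a link covers all of $\Sigma(I)$.

**Lemma 5.** *Every link $\ell$ has a* repair set *$\operatorname{rep}(\ell)$ of small links, of total cost $O(H)$ and independent of $\varphi$, with the following property. Each cheap requirement covered by $\ell$ is covered by $Z_1\cup\operatorname{rep}(\ell)$, or lies in $\Sigma(I)$ for an inner interval $I$ covered by $\ell$.*

*Proof.* For each end $a\notin S$ of $\ell$, let $w$ be its highest ancestor outside $S$, and include a cover of $\mathcal R(a,w)$ of cost at most $h(w)\le H$. This handles all requirements covered by $\ell$ that are located outside $S$. For each end $v$ of $P(\ell)\cap S$, cover all cheap requirements at $v$. If $v$ is ordinary, also cover the cheap spinal requirements of its window.

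Consider a cheap requirement covered by $\ell$ but not by these links or $Z_1$. It is located at an ordinary interior node of $P(\ell)\cap S$, so it is spinal. Its interval $I$ is inner and contains no end of $P(\ell)\cap S$. Hence $P(\ell)$ contains $I$ and both its neighbors in $S$, and $\ell$ covers $I$. □

### 2.3 A Geometric Separator Lemma

Let $D$ be a Delaunay triangulation containing $G_0$. We use three known facts.

- The points of $V$ in any disk induce a connected subgraph of $D$.
- An intersection graph of connected subgraphs of a planar graph, with $e$ edges, has a $2/3$-balanced vertex separator of size $O(\sqrt e)$ [15].
- In polynomial time one can find a $3/4$-balanced vertex separator whose size is within a logarithmic factor of the smallest $2/3$-balanced one [11].

**Lemma 6.** *For all $\eta>0$ and $\beta\ge1$ there is a constant $M_0=M_0(\eta,\beta,\Delta)$ with the following property. Let $v_1,\dots,v_m$ be distinct points, and let $Y_i$ be a nonempty union of components of $G_0-v_i$. Suppose the sets $Y_i$ have pairwise distance at least $L/\beta$, where $L>0$. Join two of them if their distance is at most $L$. In polynomial time one can delete at most $\eta m$ sets so that every component of the remaining graph has at most $M_0$ sets.*

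*Proof.* In this proof constants may also depend on $\beta$. By packing, a disk of radius $3L$ meets at most $s=(1+6\beta)^2$ of the sets.

We first show that $O(m)$ pairs of sets have distance at most $2L$, using the sampling argument of Clarkson and Shor [6]. For each such pair choose two closest points, and take the disk having them as a diameter. Each of these disks meets at most $s^2$ of them, including itself. So we can select a $1/s^2$ fraction of the pairs whose disks are disjoint.

The sets consist of at most $\Delta m$ pieces, each connected in $D$. Retain each piece independently with probability $1/2$. A selected pair *survives* if the pieces containing its two points are the only retained pieces meeting its disk. This has probability at least $2^{-\Delta s}$.

For a surviving pair, $D$ contains a path inside the disk that joins the two pieces and has no interior point in a retained piece. These paths are disjoint. They yield a simple planar minor of $D$ whose vertices are the retained pieces, so at most $3\Delta m$ pairs survive. Taking expectations gives the claimed bound.

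Now let $Y_i^+$ consist of $v_i$ and all points within distance $L$ of $Y_i$. It is connected in $D$. Two of these sets intersect only if the original sets have distance at most $2L$, or if some $v_i$ is within distance $L$ of $Y_j$. There are at most $sm$ pairs of the second kind. Thus the intersection graph has $O(m)$ edges, and it contains the graph in the statement.

The same argument applies to every subfamily. In a subfamily of size $m'$ we can therefore find a balanced separator of size $O(m'^{2/3})$. Recursing until all components have size at most $M_0$ deletes $O(m/M_0^{1/3})$ sets. Choose $M_0$ so that this is at most $\eta m$. □

### 2.4 Grouping the Expensive Decisions

Let $b\ge1$ be an integer and let $H<L\le4^bH$. A link is *big* if its cost lies in $(H,L]$. An *item* is an expensive requirement or an inner interval that is covered by some big link. The items form a target family $\mathcal X$. Put $K=(q+1)b$.

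**Lemma 7.** *There is a constant $M=M(b,\alpha,\Delta)$ with the following property. For every $\psi\in\{0,\dots,K-1\}$ one can compute in polynomial time a link set $Z_2$ and disjoint* groups *of items such that:*

1. *$c(Z_2)\le4H\,N(H)$, and $Z_2$ covers every item that belongs to no group;*
2. *each group can be covered by at most $M$ big links;*
3. *each big link covers items of at most two groups, and for uniformly random $\psi$ it covers items of two groups with probability at most $1/b$.*

*Proof.* Write $N=N(H)$.

*Slabs.* Let $d(a)$ be the least number of big links covering $\mathcal X(a)$. It does not decrease away from the root. Nodes with the same value of $\lfloor(d(a)+\psi)/K\rfloor$ form a *slab*. An item belongs to the slab of its location. By Lemma 2, if $u$ is an ancestor of $a$ in the same slab, then
$$\mathcal X(a,u)\text{ can be covered by }K+2r\text{ big links.}\tag{2}$$

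Let $z$ lie on the path of a big link with apex $u$. The link covers all items of $\mathcal X(z,u)$ whose supports avoid $u$, so
$$d(u)\le d(z)\le d(u)+q+1.\tag{3}$$
Thus the path meets at most two slabs, and it meets two with probability at most $1/b$.

*Large nodes.* Put $K_1=4^b(K+2r)$. A node is *large* if more than $K_1$ of its descendants are key nodes of its own slab. At most $N/K_1$ large nodes have no large proper descendant in their slab, since these nodes count disjoint sets of key nodes.

For each such node $z$, let $u$ be its highest ancestor in the slab, and add to $Z_2$ the cover of $\mathcal X(z,u)$ given by (2). This costs at most $HN$ in total. Call the items still uncovered *open*. If $x$ is open, then $W(x)$ contains no large node of the slab of $x$.

*Clusters.* For a node $v$ at which open items are located, let $U_v$ be the union of their sets $W(x)$. Call $v$ a *leader* if it lies in no set $U_{v'}$ with $v'$ in the same slab. The sets $U_v$ of the leaders of one slab are disjoint. The *cluster* of a leader $v$ consists of the open items of its slab located in $\{v\}\cup U_v$. The clusters partition the open items, and a link covering an item of the cluster of $v$ has an end in $U_v$.

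The skeleton nodes of the slab in $\{v\}\cup U_v$ form a tree rooted at $v$. No child of $v$ in this tree is large. So the tree has at most $\Delta K_1$ key nodes besides $v$, and at most $\Delta K_1$ leaves. Cover the items located at $v$, at leaves and at junctions by one link each. Every other item of the cluster lies in $\mathcal X(z,v)$ for a leaf $z$. By (2), the cluster can be covered by
$$M_1=q(1+2\Delta K_1)+\Delta K_1(K+2r)$$
big links.

*Conflicts.* Two leaders $v,v'$ of one slab are *in conflict* if a big link joins $U_v$ to $U_{v'}$.

Suppose a leader $v$ lies on a chain with highest node $t$. Then $T_{v^-}\subseteq U_v$, and the analogous inclusion holds for any other leader on this chain. So no other leader $v'$ of the slab lies in $T_t$. Since $v\notin U_{v'}$, it follows that
$$U_{v'}\cap T_t=\emptyset.\tag{4}$$
If $v$ is in conflict, then (3) and (4) give $d(t)\le d(v)\le d(t)+q+1$. Hence $v$ lies in one of two slabs determined by the chain, and each chain has at most two leaders in conflict. Including junctions, at most $3N$ leaders are in conflict over all slabs.

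*Separation.* Let $v,v'$ be distinct leaders of one slab. Take a point mapped into $W(x)$, for an open item $x$ located at $v$, and a point mapped into $U_{v'}$. The cut-vertex $v$ separates them in $G_0$, so they form a link. We claim that it is not small.

If $x$ is an expensive requirement, the link covers $x$, and the claim follows. If $x$ is an inner interval, then by (4) the link covers all spinal requirements of the chain from $t$ down to $v$. If it were small, we would have $p(v^-)\le H$. This is impossible because $v$ is a split node.

The point sets of $U_v$ and $U_{v'}$ therefore have distance more than $H/\alpha$. If the leaders are in conflict, the distance is at most $L$.

*Groups.* In each slab apply Lemma 6 to the leaders in conflict, with $\beta=4^b\alpha$ and $\eta=1/(4^bM_1)$. Add covers of the clusters of deleted leaders to $Z_2$. This costs at most $3N\eta M_1L\le3HN$.

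For each component of the conflict graph on the remaining leaders, let the union of its clusters be a group. Statements 1 and 2 hold with $M=M_0M_1$. If a big link covers items in two clusters of one slab, their leaders are in conflict. So it covers items of at most one group per slab, and statement 3 follows from (3). □

## 3 The Approximation Scheme

### 3.1 Ingredients of the Algorithm

Let $b$ be a sufficiently large integer. We describe the algorithm with random parameters and remove the randomness at the end.

**Thresholds.** Let $\bar\kappa$ be the largest value of $\kappa$. Then $\bar\kappa\le\mathrm{OPT}\le qn\bar\kappa$. Put $\gamma=\bar\kappa/(2^b\,bqn)$, and let $J$ be the least integer with $\gamma2^{Jb}\ge qn\bar\kappa$. Thus $J=O(\log n)$. For $0\le j\le J$, choose $\theta_j\in\{0,\dots,b-1\}$ independently and uniformly, and set
$$H_j=\gamma\,2^{jb+\theta_j}.$$
Then $2\le H_{j+1}/H_j\le4^b$, and each number $\gamma2^i$ is a threshold with probability at most $1/b$. A link has *level* $j\ge 0$ if its cost lies in $(H_j,H_{j+1}]$, and level $-1$ if it costs at most $H_0$.

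Choose $\varphi$ and $\psi$ independently, and use the same two values at all levels. For $0\le j<J$, apply Section 2 with $H=H_j$ and $L=H_{j+1}$.

**Preprocessing.** Let $Z$ contain the sets $Z_1$ and $Z_2$ of all levels, and a cheapest link for each requirement with $\kappa(\rho)\le H_0$. The latter links cost at most $\mathrm{OPT}/b$. By Lemma 3,
$$\mathbb E\,c(Z)=O(\mathrm{OPT}/b).\tag{5}$$
Let $R^*$ be the set of requirements not covered by $Z$.

**Recursion.** The procedure $\mathrm{Solve}(j,R)$ covers a set $R\subseteq R^*$ whose members satisfy $\kappa\le H_{j+1}$. If $R$ is empty, it returns the empty set. This is always the case for $j=-1$. Otherwise it uses the cells and groups of level $j$ as follows.

1. For each cell $X$, let $R_X$ be the set of cheap requirements of $R$ located in $X$. Compute $F_X=\mathrm{Solve}(j-1,R_X)$.
2. If $X$ contains an inner interval $I$, let $F'_X$ be the cheaper of $F_X$ and $\mathrm{Solve}(j-1,R_X\setminus\Sigma(I))$. The *saving* of $I$ is $c(F_X)-c(F'_X)\ge0$.
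3. For each group $\Gamma$, enumerate the sets of at most $4^b M$ big links that cover $\Gamma\cap R$. Choose one, $F_\Gamma$, that minimizes its cost minus the savings of the intervals of $\Gamma$ that it covers.
4. Return all sets $F_\Gamma$, together with one set for each cell $X$. This set is $F'_X$ if the inner interval of $X$ belongs to a group $\Gamma$ and is covered by $F_\Gamma$. Otherwise it is $F_X$.

Costs are counted with multiplicity. Every expensive requirement of $R$ is an item not covered by $Z$, so it belongs to a group. The procedure therefore covers $R$. The algorithm outputs $Z\cup\mathrm{Solve}(J-1,R^*)$.

Each requirement of a call is passed to at most two recursive calls. Since $2^J$ is polynomial in $n$, so is the running time.

### 3.2 The Approximation Guarantee

We compare the algorithm with an enlarged solution $F^*$. Start with $F^*=F^{\rm opt}$. For $j=J-1,\dots,0$, add the repair set at threshold $H_j$ of each level-$j$ link currently in $F^*$. The result depends on the thresholds, but not on $\varphi$ or $\psi$.

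**Lemma 8.** $\mathbb E\,c(F^*\setminus F^{\rm opt})=O(\mathrm{OPT}/b)$.

*Proof.* Let repair sets cost at most $CH$, where $C=O(1)$. The set $F^{(j)}$ present before level $j$ is processed is independent of $\theta_j$. Conditional on the higher thresholds, the expected cost added at level $j$ is at most
$$\frac Cb\sum_{\ell\in F^{(j)}}\ \sum_{H<c(\ell)}H,$$
where $H$ ranges over the possible values of $H_j$. We have $F^{(j)}\subseteq F^*$, and the possible values over all $j$ are distinct terms of a geometric sequence with ratio 2. Hence
$$\mathbb E\,c(F^*\setminus F^{\rm opt})\le\frac{2C}b\,\mathbb E\,c(F^*).$$
The lemma follows for $b\ge4C$. □

For a link $\ell$ of level $i\ge0$, let $g(\ell)$ be the number of level-$i$ groups in which it covers an item. For $j\ge i$, consider the common refinement of the cell partitions of levels $i+1,\dots,j$. If $j=i$, it has one class. Let $m_j(\ell,R)$ be the number of its classes that contain the location of a requirement of $R$ covered by $\ell$.

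**Lemma 9.** *If $R\subseteq R^*$ is covered by the links of $F^*$ of level at most $j$, then*
$$c(\mathrm{Solve}(j,R))\le\sum_{\substack{\ell\in F^*\\0\le\text{level of }\ell\le j}}c(\ell)\,g(\ell)\,m_j(\ell,R).$$

*Proof.* We use induction on $j$. For $j=-1$ the set $R$ is empty.

For a level-$j$ group $\Gamma$, let $F^*_\Gamma$ consist of the level-$j$ links of $F^*$ that cover some item of $\Gamma$ and some requirement of $R$. This set covers $\Gamma\cap R$. If it has at most $4^bM$ links, it is considered in step 3. Otherwise it costs more than $MH_{j+1}$, and the cover in Lemma 7(2) is cheaper and obtains all savings of $\Gamma$.

Put $R'_X=R_X\setminus\Sigma(I)$ if $X$ contains an inner interval $I$ that belongs to a group $\Gamma$ and is covered by $F^*_\Gamma$. Put $R'_X=R_X$ otherwise. The choice in step 3 gives
$$c(\mathrm{Solve}(j,R))\le\sum_\Gamma c(F^*_\Gamma)+\sum_Xc(\mathrm{Solve}(j-1,R'_X)).$$
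The first sum is at most the level-$j$ part of the claimed bound.

We check that links of $F^*$ of level below $j$ cover $R'_X$. Suppose $\rho\in R'_X$ is covered by a level-$j$ link $\ell\in F^*$ but not by $\operatorname{rep}(\ell)$. By Lemma 5, $\rho\in\Sigma(I)$ for an inner interval $I$ covered by $\ell$. So $I$ is an item. It is not covered by $Z$, because $\rho\in R^*$, and hence it belongs to a group $\Gamma$. Then $\ell\in F^*_\Gamma$, which contradicts $\rho\in R'_X$.

The induction hypothesis therefore applies to each $R'_X$. To finish, note that $\sum_Xm_{j-1}(\ell,R'_X)\le m_j(\ell,R)$ for links of level between $0$ and $j-1$. □

*Proof of Theorem 1.* Write $m(\ell)=m_{J-1}(\ell,R^*)$. The requirements covered by $\ell$ are located at interior nodes of $P(\ell)$. A set $W_v$ can separate two such nodes only if $\ell$ covers $\rho_v$ or $v$ is its apex. It cuts at most two edges of $P(\ell)$.

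At every level above its own, $\ell$ is small. By Lemma 4(3) and (1), for fixed thresholds,
$$\mathbb E_\varphi\,m(\ell)\le1+O\Bigl(f(c(\ell))+\sum_{\rho\text{ at the apex of }\ell}f(\kappa(\rho))\Bigr),\qquad f(x)=\sum_{j:H_j\ge x}\frac{x}{H_j}.$$
We always have $f(x)\le2$, and for fixed $x$ we have $\mathbb E_\theta f(x)\le2/b$. Moreover, $m(\ell)$ can be bounded in this way for all $\psi$ at once, and $\mathbb E_\psi\,g(\ell)\le1+1/b$ for all $\theta$ and $\varphi$.

In the bound of Lemma 9, a link of $F^{\rm opt}$ thus contributes at most $(1+O(1/b))c(\ell)$ in expectation. For any fixed thresholds, a link of $F^*\setminus F^{\rm opt}$ contributes $O(c(\ell))$ in expectation. By Lemma 8 and (5), the expected total cost is $(1+O(1/b))\mathrm{OPT}$. We take $b=O(1/\varepsilon)$.

There are $b^{J+1}$ choices of thresholds and $K$ choices of $\psi$. For fixed thresholds, the split nodes change at only $O(nJ)$ values of $\varphi$. So all distinct runs can be enumerated in polynomial time, and we return the cheapest result.

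For E2AUG, obtain $T$ by contracting the edge-biconnected components and subdividing each bridge. The subdivision nodes play the role of cut nodes, with $\Delta=2$. In Lemma 6, each $Y_i$ is now one side of a bridge. It is connected, so the point $v_i$ is omitted. Points in the sets of distinct leaders of a slab are separated by two bridges, so they form a link. The rest of the proof is unchanged. □

## 4 Hardness Results

We now prove Theorem 2. Both reductions start from a tree $\mathcal T$ with a set of links, where a link covers the edges of its path in $\mathcal T$. Nodes of $\mathcal T$ will become loops of lattice points, and its edges will become long wires.

### 4.1 Instances in the Plane

**The Combinatorial Instance.** Three-dimensional matching on sets $W,X,Y$ of equal size is NP-complete even if the incidence graph of elements and triples is planar [9]. We may assume that every element occurs in a triple.

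We use the gadget of Frederickson and JáJá [12]. All elements are children of the root of $\mathcal T$. For each triple $\tau=(w,x,y)$, give $w$ two children $a_\tau,b_\tau$, and add the links $a_\tau b_\tau$, $a_\tau x$ and $b_\tau y$. Call a link set *perfect* if it is a perfect matching of the leaves and covers all edges of $\mathcal T$.

For each triple, a perfect matching of the leaves uses either $a_\tau b_\tau$ or both other links. The triples of the second kind cover $X$ and $Y$ exactly. The edge from the root to $w$ is covered exactly when one of them contains $w$. So a perfect link set exists if and only if a three-dimensional matching does.

Without the root, the tree and the links have a plane drawing in which every triangle $wa_\tau b_\tau$ is a face. Take a tree in the dual graph that spans all other faces and crosses only links $a_\tau x$ and $b_\tau y$. Represent the root by the boundary $C$ of a thin neighborhood of this dual tree. Join every element to $C$ without further crossings.

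Wherever $C$ crosses a link, subdivide the link once on each side of the crossing. Attach both new nodes to $C$ as children of the root. Each old link becomes a path of odd length, so the existence of a perfect link set is unaffected. Now every link crosses $C$ at most once, and there are no other crossings.

**The Point Set.** Let $\mathcal T$ have $\lambda$ leaves and $m$ non-root nodes. Put
$$g=12m,\qquad B=2g\lambda+3g+m.$$
Expand non-root nodes of degree more than three into subcubic trees, and treat crossings as vertices. This plane graph has maximum degree four, so it has an orthogonal grid drawing of polynomial size that respects the embedding [20]. Scale the drawing so that a grid step has length $100B$.

The *site* of a link is its crossing with $C$ if it has one, and otherwise the midpoint of one of its grid steps. Erase the part of each link at distance less than $2g+1$ from its site. Each non-root node, together with its half-links, now forms a rectilinear tree. The set $V$ consists of the following lattice points.

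- For each such tree, the points at $\ell_\infty$-distance exactly one from it. They form a cycle, the *loop* of the node.
- For each edge of $\mathcal T$, the points along its route between the loops, or between a loop and $C$. They form its *wire*.
- The points of $C$, except for a gap of length $2g$ centered at each crossing, and one gap of length $3g$ in the middle of a grid step.

At a site, the two loops have distance $4g$. Their distance to the remaining points of $C$ there is at least $\sqrt{4g^2+(g-1)^2}\ge2.2g$. By Kruskal's rule, every minimum spanning tree consists of the gaps of length $2g$ and all unit edges except one per loop.

**Correctness.** Given a perfect link set, add the $m$ missing unit edges, the gap of length $3g$, and a segment of length $4g$ at each chosen site. The cost is $B$. The resulting graph is edge-biconnected and has maximum degree three, so it is vertex-biconnected.

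Conversely, consider an augmentation of cost at most $B$. On the wire of each tree edge $e$, take $2B+1$ consecutive points in the middle of a grid step. The chosen links along this step span at most $2B$ lattice points in total. So one of these points, $v_e$, is spanned by none of them.

Deleting the points $v_e$ divides the spanning tree into one part for each node of $\mathcal T$. By the scaling, a chosen link between different parts must lie at a site. It either joins the two loops there, at cost at least $4g$, or joins one of them to $C$, at cost at least $2.2g$. No $v_e$ is a cut-vertex after the augmentation, so the corresponding pairs of nodes cover all edges of $\mathcal T$.

The same argument, applied to $C$ beside its long gap, shows that another chosen link crosses that gap at cost at least $3g$. The links between different parts therefore cost at most $2g\lambda+m<2g\lambda+0.2g$. Every leaf is an end of one of them, and each such end accounts for at least $2g$. Hence every leaf is used exactly once, and none of these links ends on $C$. They form a perfect link set. This proves NP-hardness. □

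### 4.2 Instances in Space

Covering the edges of a tree by as few given links as possible is APX-hard [14]. Take such an instance with $m$ nodes, $e$ links and optimum $\mathrm{OPT}'$. For a constant $\delta\in(0,1)$, put $g=\lceil m/\delta\rceil$ and $B=2(4ge+m)$.

Treat the root like any other node. Expand the nodes into subcubic trees, and draw the graph orthogonally in the plane, now allowing crossings. Scale as before, and place every site at the midpoint of a grid step. Form wires and loops as above, with each loop running around its tree at distance one.

At each crossing, take the one or two strands following one of the routes. Raise their parts within distance $25B$ of the crossing to height $25B$, and reconnect them by vertical columns of lattice points. Every minimum spanning tree of the resulting subset of $\mathbb Z^3$ consists of all unit edges except one per loop.

As in Section 4.1,
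$$\mathrm{OPT}\le4g\,\mathrm{OPT}'+m\le(1+\delta)\,4g\,\mathrm{OPT}'.$$
The argument with the points $v_e$ turns any augmentation of cost $z\le B$ into a cover of the original tree by at most $z/(4g)$ links. A $(1+\delta)$-approximate augmentation has cost at most $B$, so it yields a $(1+\delta)^2$-approximate cover. This completes the proof of Theorem 2. □

## 5 Conclusions

With all links available at Euclidean cost, biconnectivity augmentation of a minimum spanning tree is NP-hard in the plane but admits an approximation scheme. In three dimensions it admits none unless P = NP. The scheme uses geometry only to show that the sets arising at one scale are far apart and therefore have small separators.

The exponent of the running time grows very quickly with $1/\varepsilon$, so the scheme does not compete with branch-and-cut in practice. We leave open whether a running time of the form $f(\varepsilon)\,n^{O(1)}$ is possible. We also leave open whether Theorem 1 extends to cut-vertices with unboundedly many branches, or to the sparse nearest-neighbor link sets used in [17].
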